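\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\vt}{\vartheta}
\newcommand{\hvt}{\widehat\vartheta}
\newcommand{\hZ}{\widehat Z}
\newcommand{\hY}{\widehat Y}
\newcommand{\hP}{\widehat P}
\newcommand{\hxi}{\widehat\xi}
\newcommand{\hnu}{\widehat\nu}
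\newcommand{\tZ}{\widetilde Z}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sint}{\mathbin{\raisebox{1pt}{\tiny$\bullet$}}}
\numberwithin{equation}{section}

\begin{document}
\title{Blow-Up and Selection of Time-Consistent\\ Mean-Variance Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Continuous-time equilibria of a mean-variance investor are defined by an infinitesimal condition that is meant to describe the limit of backward induction. We study whether it does so for continuous prices that admit an equivalent martingale measure with square-integrable density, without assuming a bounded mean-variance tradeoff. Consider the game in which each of finitely many selves trades freely during her own period. As the periods shrink, the smallest possible limit of the equilibrium expected gain is $2/\gamma$ times the relative entropy of the minimal martingale measure, where $\gamma$ is the risk aversion. If that measure fails to exist or has infinite entropy, every such sequence of equilibria blows up and the initial utility tends to $-\infty$. If some equivalent martingale measure satisfies the reverse H\"older inequality $R_2$, every such sequence converges and selects the same strategy out of what may be a continuum of continuous-time equilibria. We also analyse discrete trading on uniform grids in the Heston model with constant risk premium. For an open set of arbitrage-free parameters there are infinitely many continuous-time equilibria, while the unique discrete-time equilibria diverge, with expected gains of an explicit polynomial order.
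\end{abstract}

\section{Introduction}
An investor who ranks terminal wealth by its conditional mean and variance disagrees with her own later selves. The remedy proposed by Strotz \cite{Strotz} is to regard these selves as the players of a game and to solve that game backwards from the horizon. In continuous time no player moves last, and the recursion is replaced by a first-order condition on infinitesimal deviations. This approach is due to Ekeland and Lazrak \cite{EL}. Basak and Chabakauri \cite{BC} solved the Markovian mean-variance problem, and Bj\"ork, Khapko and Murgoci \cite{BKM} developed a general Markovian theory. The infinitesimal condition owes its economic meaning to the belief that it describes the limit of Strotz's recursion. A general proof of this is left open in \cite{BKM}.

Our starting point is the work of Czichowsky \cite{C}. He formulates the infinitesimal condition for semimartingale markets, calls its solutions \emph{locally mean-variance efficient (LMVE)}, and characterises them through the F\"ollmer--Schweizer decomposition of the mean-variance tradeoff $K$. He proves that the discrete-time equilibria converge when there is one risky asset, $K$ is bounded, and the discretised markets satisfy further uniform conditions. He also gives an example with several LMVE strategies, in a market that allows arbitrage. This leaves two questions for arbitrage-free markets with unbounded $K$. Does the existence of an LMVE strategy mean that backward induction has a limit? And if there are many LMVE strategies, which of them does backward induction choose?

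The later convergence results that we know of do not decide these questions. Yong \cite{Yong} passes to the limit in games where each self controls a whole subinterval, for diffusions with uncontrolled volatility. Bensoussan, Wong, Yam and Yung \cite{BWYY} treat wealth-dependent risk aversion in a model that is linear in wealth. Huang and Zhou \cite{HZ} and Dong, Wang and Zhou \cite{DWZ} show for finite Markov chains that limits of discrete equilibria are continuous-time equilibria. Desmettre \cite{Des} proves first-order convergence to a given smooth equilibrium for uniformly elliptic diffusions with bounded coefficients. On the side of uniqueness, Hu, Jin and Zhou \cite{HJZ} and Wang \cite{Wang} consider Brownian markets with bounded coefficients.

In this paper we show that the first question is governed by one number, the relative entropy $\HH$ of the minimal martingale measure, which we set to $+\infty$ if this measure does not exist. Prices are continuous, the number of assets and the filtration are arbitrary, and there is an equivalent local martingale measure with square-integrable density. We consider two games along a partition by stopping times. In the \emph{discrete trading game} of \cite{C} each self holds a fixed position. In the \emph{commitment game}, as in \cite{Yong}, she trades freely during her period. Theorem \ref{thm:entropy} says that, as the partitions become fine, the expected gains of the commitment games are asymptotically at least $2\HH/\gamma$. Both games attain this value along suitable partitions, which may stop trading early with vanishing probability. If $\HH=\infty$, every sequence of commitment equilibria therefore blows up. Its initial utility tends to $-\infty$, although the investor could have kept her money in the bank.

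Theorem \ref{thm:selection} answers the second question under the reverse H\"older inequality $R_2$ for \emph{some} equivalent martingale measure. By Delbaen, Monat, Schachermayer, Schweizer and Stricker \cite{DMSSS}, this is the exact condition for the space of terminal gains to be closed in $L^2$. It is weaker than the uniqueness condition of \cite{C}, and we show that it permits a continuum of LMVE strategies. Nevertheless the commitment equilibria converge along every sequence of partitions. Their limit is the only LMVE strategy whose expected future gains are bounded.

Theorem \ref{thm:heston} shows that blow-up occurs for the discrete trading game itself, on uniform grids, in a standard model. We take the excess return to follow the Heston model with constant risk premium $\mu$, correlation $\rho$ and volatility of variance $\eta$, and assume the strict Feller condition. If $\HH<\infty$ and $\rho\mu>-\eta$, the discrete-time equilibria converge. If $\HH=\infty$, the position at every fixed time in $(0,T)$ diverges almost surely. For an open set of arbitrage-free parameters there are thus infinitely many Markovian LMVE strategies, and none of them is the limit of this backward induction.

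Several ingredients are known. Delbaen and Schachermayer \cite{DS} showed that the minimal martingale measure can fail to exist in an arbitrage-free continuous market. For the related phenomena in the Heston model, including multiple solutions of the pricing equation, see \cite{WH,HLW}. The positivity of variance-optimal densities for continuous prices is due to Schweizer \cite{S96}. Our stability estimate is in the spirit of the theory of BMO martingales \cite{Kaz}, and our last convergence step uses an energy argument like that of \cite{BP}. The new technical points are the convergence of the relevant projections without any bound on $K$ (compare \cite{JMP} for martingales), a stability estimate that is uniform over all partitions, and a positivity property of the signed Heston recursion in the Laplace domain.

Section \ref{sec:form} fixes the setting. Section \ref{sec:games} solves the finite games and Section \ref{sec:ct} discusses the continuous-time equilibria. Section \ref{sec:conv} passes to the limit, and Section \ref{sec:heston} treats the Heston model.

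\section{Formulation of the problem and preliminaries}\label{sec:form}
We work on a space $(\Omega,\F,(\F_t)_{0\le t\le T},P)$ under the usual conditions, with $\F_0$ trivial and $\F=\F_T$. The discounted price $S=S_0+M+A$ is a \emph{continuous} $\R^d$-valued semimartingale, where $M$ is a square-integrable martingale and $A$ has square-integrable variation. As in \cite{C}, the strategies form the Banach space $\Theta$ of predictable processes with
\[
\|\vt\|_\Theta:=\big\|\la\vt\sint M\ra_T^{1/2}\big\|_{L^2}+\Big\|\int_0^T|\vt^\top dA|\Big\|_{L^2}<\infty .
\]
Given capital $x$ and risk aversion $\gamma>0$, the investor's criterion at a stopping time $\sigma$ is
\[
U_\sigma(\vt)=E[x+\vt\sint S_T|\F_\sigma]-\frac\gamma2\Var[\vt\sint S_T|\F_\sigma].
\]
The equilibria for risk aversion $\gamma$ are those for risk aversion $1$ divided by $\gamma$, so \emph{we take $\gamma=1$ from now on}. We write
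\[
R_t(\vt)=E[\vt\sint S_T|\F_t],\qquad Y_t(\vt)=R_t(\vt)-\vt\sint S_t
\]
and call $Y(\vt)$ the \emph{expected future gains}. The letter $Z$ is reserved for densities.

Until the end of Section \ref{sec:conv} we assume the following.
\begin{itemize}
\item[(NA)] $S$ is a local martingale under some $\widetilde Q\sim P$ whose density process $\tZ$ is square-integrable.
\end{itemize}
Then $\vt\sint S$ is a $\widetilde Q$-martingale for each $\vt\in\Theta$. Hence $E[\vt\sint S_T]=-\Cov[\tZ_T,\vt\sint S_T]$, and
\begin{equation}\label{eq:HJ}
E[\vt\sint S_T]^2\le\Var[\tZ_T]\,\Var[\vt\sint S_T].
\end{equation}
Moreover, the structure condition holds \cite{S95}: we have $dA=d\la M\ra\lambda$, and the \emph{mean-variance tradeoff} $K=\la\lambda\sint M\ra$ is finite. The process $X=(1/\tZ_-)\sint\tZ$ is a locally square-integrable martingale, and $X+\lambda\sint M$ is strongly orthogonal to $M$.

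Some results use a stronger condition.
\begin{itemize}
\item[(R)] In (NA) one can choose $\tZ$ with $E[\tZ_T^2|\F_\sigma]\le c\,\tZ_\sigma^2$ for a constant $c$ and all stopping times $\sigma$.
\end{itemize}
By \cite[Theorem 4.1]{DMSSS}, for continuous $S$ satisfying (NA), condition (R) holds if and only if $\{\vt\sint S_T:\vt\in\Theta\}$ is closed in $L^2$. The open mapping theorem then gives
\begin{equation}\label{eq:norms}
\|\vt\|_\Theta\le C\|\vt\sint S_T\|_{L^2}\qquad\text{for all }\vt\in\Theta.
\end{equation}

Let $\hZ=\E(-\lambda\sint M)$. If $\hZ$ is a martingale, it defines the \emph{minimal martingale measure} $\hP$, and we put $\HH=E[\hZ_T\log\hZ_T]$. Otherwise we put $\HH=\infty$. Finally, let $\sigma_m=\inf\{t:K_t\ge m\}\wedge T$ for $m\ge0$. The next lemma uses only the structure condition.

\begin{lemma}\label{lem:H}
We have $2\HH=\lim_{m\to\infty}E[\hZ_{\sigma_m}K_{\sigma_m}]=E\big[\int_0^T\hZ\,dK\big]$.
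\end{lemma}
\begin{proof}
By Novikov's criterion and Girsanov's theorem,
\[
2E[\hZ_{\sigma_m}\log\hZ_{\sigma_m}]=E[\hZ_{\sigma_m}K_{\sigma_m}]=E\Big[\int_0^{\sigma_m}\hZ\,dK\Big].
\]
If these numbers are bounded, then $(\hZ_{\sigma_m})$ is uniformly integrable and $\hZ$ is a martingale. If $\hZ$ is a martingale, the left-hand side tends to $2\HH$ by Jensen's inequality and Fatou's lemma.
\end{proof}

\section{Backward induction}\label{sec:games}
A \emph{partition} $\tau$ consists of stopping times $0=\tau_0\le\dots\le\tau_N\le T$, with $N$ deterministic. Self $i$ trades on $\rrbracket\tau_i,\tau_{i+1}\rrbracket$, and nobody trades after $\tau_N$. We write $E_i$, $P_i$ and $\Var_i$ for conditioning on $\F_{\tau_i}$, and $\Delta_i$ for the increment from $\tau_i$ to $\tau_{i+1}$.

\begin{defi}
In the \emph{commitment game}, $\Theta_i$ is the set of all $\vt\in\Theta$ that vanish outside $\rrbracket\tau_i,\tau_{i+1}\rrbracket$. In the \emph{discrete trading game}, it is the set of all $\psi\one_{\rrbracket\tau_i,\tau_{i+1}\rrbracket}\in\Theta$ with $\F_{\tau_i}$-measurable $\psi$. In either game, $\vt\in\Theta_0+\dots+\Theta_{N-1}$ is an \emph{equilibrium} if
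\[
U_{\tau_i}(\vt)\ge U_{\tau_i}(\vt+\delta)\qquad\text{for all }i<N\text{ and }\delta\in\Theta_i .
\]
\end{defi}
Past gains only shift $U_{\tau_i}$ by an $\F_{\tau_i}$-measurable amount. Later selves therefore do not react to a deviation, and these equilibria are subgame perfect. Unless a game is named, statements apply to both.

Let $\cG_i=\{\delta\sint S_T:\delta\in\Theta_i\}$, and let $\cV_i$ be the $L^2$-closure of $\{g-E_i[g]:g\in\cG_i\}$. These spaces are stable under multiplication by bounded $\F_{\tau_i}$-measurable variables, so orthogonality to them is the same as conditional orthogonality. The spaces $\cV_i$ are mutually orthogonal. We denote the projection on $\cV_i$ by $\Pi_i$ and put $\Pi^\tau=\sum_i\Pi_i$.

Let $\pi_i$ be the projection of $1$ on the closure of $\cG_i$, and let $\ell_i=E_i[1-\pi_i]=E_i[(1-\pi_i)^2]$. With $\widetilde D_i=\tZ_{\tau_{i+1}}/\tZ_{\tau_i}$ we have $E_i[\widetilde D_i(1-\pi_i)]=1$, so that $1/E_i[\widetilde D_i^2]\le\ell_i\le1$. The variance-optimal density of period $i$ and its variance are
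\begin{equation}\label{eq:D}
D_i=\frac{1-\pi_i}{\ell_i},\qquad \chi_i=\Var_i[D_i]=\frac1{\ell_i}-1\le\Var_i[\widetilde D_i].
\end{equation}
Thus $E_i[D_i]=1$ and $E_i[D_ig]=0$ for $g\in\cG_i$. The counterparts of $\hZ$, $K$ and $\lambda\sint M$ are
\[
Z^\tau_k=\prod_{i<k}D_i,\qquad K^\tau_k=\sum_{i<k}\chi_i,\qquad J^\tau_k=\sum_{i<k}(1-D_i).
\]

\begin{lemma}\label{lem:D}
\begin{itemize}
\item[1)] If $F\in L^2$ is orthogonal to $\cG_i$, then $\Pi_iF=E_i[F](D_i-1)$.
\item[2)] In the commitment game, $D_i\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
1) We may work on a set in $\F_{\tau_i}$ on which $E_i[F]$ and $1/\ell_i$ are bounded. There $E_i[F](D_i-1)=-E_i[F](\pi_i-E_i[\pi_i])/\ell_i$ lies in $\cV_i$. The variable $F-E_i[F]D_i$ has conditional mean zero and is orthogonal to $\cG_i$. So it is orthogonal to $\cV_i$, and so is $E_i[F]$.

2) We use the argument of \cite{S96}. Given $g=\delta\sint S_T\in\cG_i$, stop trading when $\delta\sint S$ first reaches $1$. By continuity this gives $g'\in\cG_i$ with $g'\le1$ and $|1-g'|\le|1-g|$. Hence $\|1-g\|_{L^2}$ has a minimising sequence bounded above by $1$, and its limit is $\pi_i$.
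\end{proof}

\begin{lemma}\label{lem:rec}
A strategy $\vt\in\sum_i\Theta_i$ is an equilibrium if and only if $\Pi_i\Delta_iR(\vt)=1-D_i$ for all $i$. In that case $R=R(\vt)$ and $Y=Y(\vt)$ satisfy $Y_{\tau_N}=0$ and
\begin{align}
Y_{\tau_i}&=\chi_i+E_i[D_iY_{\tau_{i+1}}],\label{eq:rec}\\
\Delta_iR&=1-D_i+(I-\Pi_i)\big(Y_{\tau_{i+1}}-E_i[Y_{\tau_{i+1}}]\big).\label{eq:dR}
\end{align}
\end{lemma}
\begin{proof}
For $\delta\in\Theta_i$ and $g=\delta\sint S_T$ we have
\[
U_{\tau_i}(\vt+\delta)-U_{\tau_i}(\vt)=E_i[g(1-\Delta_iR)]-\tfrac12\Var_i[g].
\]
So $\vt$ is an equilibrium exactly when $1-\Delta_iR$ is orthogonal to $\cG_i$ for all $i$. By Lemma \ref{lem:D} this implies $\Pi_i\Delta_iR=1-D_i$. Conversely, that identity gives $E_i[g\Delta_iR]=E_i[g(1-D_i)]=E_i[g]$.

Let $g_i=\Delta_i(\vt\sint S)$, so that $\Delta_iR=g_i+\Delta_iY$. Since $E_i[D_i\Delta_iR]=-\chi_i$ and $E_i[D_ig_i]=0$, we get \eqref{eq:rec}. Since $g_i-E_i[g_i]\in\cV_i$, we get \eqref{eq:dR}.
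\end{proof}

In the rest of this section we assume (R) and derive estimates that do not depend on the partition.

\begin{lemma}\label{lem:exist}
Under (R), each game has a unique equilibrium. With $C_1=4c^2$ we have $\chi_i\le c$ and
\begin{gather}
E_k\big[(K^\tau_N-K^\tau_k)^p\big]\le p!\,C_1^p\qquad(p\in\mathbb N),\label{eq:energy}\\
Y_{\tau_k}=E_k\Big[(K^\tau_N-K^\tau_k)\prod_{i\ge k}D_i\Big].\label{eq:Yrep}
\end{gather}
\end{lemma}
\begin{proof}
The bound on $\chi_i$ follows from \eqref{eq:D}. Each $\Theta_i$ is closed in $\Theta$. For discrete trading one sees this by projecting $\psi$ on the range of the matrix $E_i[\Delta_i\la M\ra]$. By \eqref{eq:norms}, $\cG_i$ is closed. For $g\in\cG_i$ we have $E_i[g]^2=E_i[(1-D_i)g]^2\le c\Var_i[g]$, so $g\mapsto g-E_i[g]$ maps $\cG_i$ bijectively onto $\cV_i$. The equilibrium condition reads
\[
g_i-E_i[g_i]=1-D_i-\Pi_iY_{\tau_{i+1}},
\]
and it determines $g_{N-1},\dots,g_0$ in turn. All products of the $D_i$ are square-integrable, so \eqref{eq:Yrep} follows by iterating \eqref{eq:rec}.

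Put $w_i=\tZ_{\tau_i}^2/E_i[\tZ_T^2]\in[1/c,1]$ and $\bar w_i=E_i[w_{i+1}]$. From $E_i[\widetilde D_i^2/w_{i+1}]=1/w_i$ we obtain
\[
E_i\Big[\frac1{w_{i+1}}\Big(\widetilde D_i-\frac{w_{i+1}}{\bar w_i}\Big)^2\Big]=\frac1{w_i}-\frac1{\bar w_i}.
\]
Hence $\bar w_i\ge w_i$, and
\[
\chi_i\le\Var_i[\widetilde D_i]\le2c^2(\bar w_i-w_i)+2c^2\Var_i[w_{i+1}]\le2c^2E_i\big[w_{i+1}-w_i+w_{i+1}^2-w_i^2\big].
\]
Summation gives \eqref{eq:energy} for $p=1$. For general $p$, expand the power, order the indices and condition successively.
\end{proof}

\begin{defi}
A family of games is \emph{stable} if the equilibrium values $|Y_{\tau_k}|$ are bounded by one constant and the variables $Z^\tau_N(1+K^\tau_N)$ are uniformly integrable.
\end{defi}

To prove stability we must transfer \eqref{eq:energy} from $P$ to the measure with density $Z^\tau_N$. This is not automatic, because each self minimises the variance of her own factor $D_i$ and ignores the later ones. The main step is to show that $D_i$ is rarely small, on the scale set by $\chi_i$.

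\begin{lemma}\label{lem:small}
Assume (R) and let $\ve=1/(2c)$. In the commitment game,
\[
P_i\big[D_i<\tfrac12\ve^k\big]\le9\chi_i(1-\ve^2)^k\qquad\text{for all integers }k\ge0.
\]
\end{lemma}
\begin{proof}
Write $\pi_i=\delta\sint S_T$ with $\delta\in\Theta_i$, and let $\Gamma=1-\delta\sint S$. Then $\Gamma_T=\ell_iD_i\le D_i$. For a stopping time $\sigma$ and $B\in\F_\sigma$, the variable $\one_B(\Gamma_T-\Gamma_\sigma)$ lies in $\cG_i$ and is thus orthogonal to $\Gamma_T$. Therefore
\[
E[\Gamma_T^2|\F_\sigma]=\Gamma_\sigma E[\Gamma_T|\F_\sigma].
\]
As $\Gamma$ is a $\widetilde Q$-martingale, (R) gives $\Gamma_\sigma^2\le cE[\Gamma_T^2|\F_\sigma]$. With Jensen's inequality it follows that, on $\{\Gamma_\sigma>0\}$,
\begin{equation}\label{eq:Gamma}
\Gamma_\sigma/c\le E[\Gamma_T|\F_\sigma]\le\Gamma_\sigma,\qquad E[\Gamma_T^2|\F_\sigma]\le\Gamma_\sigma^2 .
\end{equation}
Let $\varrho_k$ be the first time at which the continuous process $\Gamma$ hits $s_k=\frac12\ve^k$, with $\inf\emptyset=\infty$. On $\{\varrho_k<\infty\}$ we split according to whether $\varrho_{k+1}$ is finite. By \eqref{eq:Gamma} and the Cauchy--Schwarz inequality,
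\[
2\ve s_k\le E[\Gamma_T|\F_{\varrho_k}]\le\ve s_k+s_kP[\varrho_{k+1}=\infty|\F_{\varrho_k}]^{1/2}.
\]
Thus $P_i[D_i<s_k]\le P_i[\varrho_k<\infty]\le(1-\ve^2)^kP_i[\varrho_0<\infty]$.

It remains to show $P_i[\varrho_0<\infty]\le9\chi_i$. This is trivial where $\chi_i>1/3$. Elsewhere $\ell_i\ge3/4$, so $E[D_i|\F_{\varrho_0}]\le2/3$ on $\{\varrho_0<\infty\}$, and Chebyshev's inequality applies.
\end{proof}

\begin{prop}\label{prop:stable}
Under (R), the family of all commitment games is stable.
\end{prop}
\begin{proof}
By Lemma \ref{lem:small} we have $D_i>0$, and there is $b\in(0,1)$, depending only on $c$, with $P_i[D_i<b]\le\chi_i/(8C_1)$. By \eqref{eq:energy}, each of the four inequalities
\[
K^\tau_N-K^\tau_k\le8C_1,\qquad\sum_{i\ge k}(D_i-1)^2\le8C_1,\qquad|J^\tau_N-J^\tau_k|\le\sqrt{8C_1},\qquad\min_{i\ge k}D_i\ge b
\]
fails with $P_k$-probability at most $1/8$. When all four hold, the bound $\log y\ge(y-1)-(y-1)^2/y$ gives
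\[
Z^\tau_N/Z^\tau_k\ge2b',\qquad\text{where }b'=\tfrac12\exp\big(-\sqrt{8C_1}-8C_1/b\big).
\]
Under the probability measure $Q^\tau$ with density $Z^\tau_N$ we therefore have
\[
Q^\tau[K^\tau_N-K^\tau_k\le8C_1|\F_{\tau_k}]\ge b'\qquad\text{for all }k.
\]
Apply this at the successive indices at which $K^\tau$ has grown by more than $8C_1$. Since $\chi_i\le c$,
\[
Q^\tau\big[K^\tau_N-K^\tau_k>j(8C_1+c)\big|\F_{\tau_k}\big]\le(1-b')^j\qquad(j\in\mathbb N).
\]
By \eqref{eq:Yrep}, both $Y_{\tau_k}\ge0$ and $E[Z^\tau_N(K^\tau_N)^2]$ are bounded in terms of $c$ alone. Next, $E_i[D_i\log D_i]\le\chi_i$ gives $E[Z^\tau_N\log Z^\tau_N]\le E[Z^\tau_NK^\tau_N]=Y_0$. So the variables $Z^\tau_N$ are uniformly integrable. The same follows for $Z^\tau_NK^\tau_N$, because it is at most $aZ^\tau_N+Z^\tau_N(K^\tau_N)^2/a$ for every $a>0$.
\end{proof}

Under discrete trading the $D_i$ can be negative. The following estimate still applies.

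\begin{lemma}\label{lem:bounded}
If $K_T\le m$, then (R) holds, and the family of all games along partitions with $\max_i\Delta_iK\le1/32$ is stable.
\end{lemma}
\begin{proof}
Condition (R) holds with $\tZ=\hZ$ and $c=e^m$. By Doob's inequality,
\[
\Var_i[\widetilde D_i]=E_i\Big[\int_{\tau_i}^{\tau_{i+1}}(\hZ/\hZ_{\tau_i})^2dK\Big]\le2E_i[\Delta_iK]+\tfrac14\Var_i[\widetilde D_i].
\]
Hence $\chi_i\le3E_i[\Delta_iK]$. Since $D_i^2\ge\frac12-(D_i-1)^2$, we get $E_i[D_i^2\Delta_iK]\ge(\frac16-\frac1{32})\chi_i\ge\chi_i/8$. Using $e^{-y}\le1-y/2$ on $[0,1]$, we find
\[
E_i[D_i^2e^{-32\Delta_iK}]\le1+\chi_i-16E_i[D_i^2\Delta_iK]\le1 .
\]
So $E_k[\prod_{i\ge k}D_i^2]\le e^{32m}$. By \eqref{eq:energy}, \eqref{eq:Yrep} and H\"older's inequality, $Y_{\tau_k}$ is uniformly bounded and $Z_N^\tau(1+K^\tau_N)$ is bounded in $L^{4/3}$.
\end{proof}

\section{Continuous time}\label{sec:ct}
Let $\Pi$ be the projection in $L^2$ on $\{\psi\sint M_T:\psi\in L^2(M)\}$. By \cite[Theorem 4.6]{C}, a strategy $\vt\in\Theta$ is LMVE if and only if
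\begin{equation}\label{eq:LMVE}
\lambda\in L^2(M)\qquad\text{and}\qquad\Pi(\vt\sint S_T)=\lambda\sint M_T.
\end{equation}
The reader may take \eqref{eq:LMVE} as the definition. Our candidate for the limit of backward induction is the following.

\begin{defi}
Suppose that $\HH<\infty$, so that $\widehat E[K_T]=2\HH<\infty$. Since $S$ is continuous, there is a Galtchouk--Kunita--Watanabe decomposition
\begin{equation}\label{eq:GKW}
\widehat E[K_T|\F_t]=2\HH+\hxi\sint S_t+\widehat L_t,
\end{equation}
where $\widehat L$ is a local $\hP$-martingale with $[\widehat L,S]=0$. We put $\hY_t=\widehat E[K_T-K_t|\F_t]$ and call $\hvt=\lambda-\hxi$ the \emph{minimal strategy}.
\end{defi}
This is the formula found in \cite{BC} and \cite{C} under their assumptions. We do not claim that $\hvt\in\Theta$ in general. The name is explained by the next result.

\begin{prop}\label{prop:min}
Let $\vt$ be LMVE. If $Y(\vt)$ is bounded below, then $\HH<\infty$ and $Y(\vt)\ge\hY$. If $Y(\vt)$ is bounded, then $\vt=\hvt$.
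\end{prop}
\begin{proof}
By \eqref{eq:LMVE}, $R(\vt)=Y_0+\lambda\sint M+L$ with $L$ strongly orthogonal to $M$. Thus
\[
Y+K=Y_0+(\lambda-\vt)\sint S+L,
\]
and $\hZ(Y+K)$ is a local martingale. If $Y\ge-a$, then $\hZ(Y+K+a)$ is a nonnegative supermartingale. So $E[\hZ_{\sigma_m}K_{\sigma_m}]\le Y_0+a$, and $\HH<\infty$ by Lemma \ref{lem:H}. Now $Y+K$ is a $\hP$-supermartingale with terminal value $K_T$, which gives $Y\ge\hY$. If $Y$ is bounded, $Y+K$ is a $\hP$-martingale, and comparison with \eqref{eq:GKW} gives $\lambda-\vt=\hxi$.
\end{proof}

The multiplicity in \cite[Example 4.14]{C} comes from an arbitrage opportunity. The next example shows that multiplicity also occurs under (R).

\begin{example}\label{ex:multi}
We use the time set $[0,\infty]$, which a deterministic time change turns into $[0,T]$. Let $W$ be a Brownian motion and $\zeta$ an independent exponential time with rate $\kappa\in(0,1)$. In the filtration generated by $W$ and $\one_{\{\zeta\le t\}}$, let $S_t=W_{t\wedge\zeta}+t\wedge\zeta$. This is a market with constant Sharpe ratio and a random horizon. Here $\lambda=1$ and $K_\infty=\zeta$, and $\hvt=1$ satisfies \eqref{eq:LMVE}. Put
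\[
\varphi_t=\exp\big(-W_t-(\tfrac32-\kappa)t\big)\one_{\{t\le\zeta\}},\qquad\text{so that }E[\varphi_t^2]=e^{-(1-\kappa)t}.
\]
The density $\varphi_\zeta/\kappa$ removes the drift of $S$ and changes the rate of $\zeta$ to $1$. Its second moment is $1/(\kappa(1-\kappa))$, and by lack of memory it satisfies (R).

By Minkowski's inequality, $\varphi\in\Theta$. With $L_t=\one_{\{\zeta\le t\}}-\kappa(t\wedge\zeta)$, It\^o's formula for $\varphi_t\one_{\{t<\zeta\}}$ gives $\varphi\sint S_\infty=1-\varphi\sint L_\infty$. Hence $\Pi(\varphi\sint S_\infty)=0$, and $1+a\varphi$ is LMVE for every $a\in\R$. Its expected gain is $1/\kappa+a$, so every real number is the expected gain of some LMVE strategy.
\end{example}

\section{Convergence of solutions}\label{sec:conv}
A sequence of partitions $(\tau^n)$ \emph{tends to the identity} if $\max_i(\tau^n_{i+1}-\tau^n_i)\to0$ a.s.\ and $P[\tau^n_{N_n}=T]\to1$. This includes all deterministic partitions of $[0,T]$ with vanishing mesh. We fix such a sequence and one of the two games. We write $\Pi^n,Z^n,K^n,J^n$ for the objects of Section \ref{sec:games} and drop $n$ elsewhere. If $B$ is continuous and adapted with square-integrable variation, dominated convergence gives
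\begin{equation}\label{eq:FV}
\Big\|\sum_i\big(\Delta_iB-E_i[\Delta_iB]\big)\Big\|_{L^2}^2\le E\Big[\sum_i|\Delta_iB|^2\Big]\longrightarrow0 .
\end{equation}
We also use the weak-type inequality $P\big[[L]_T^{1/2}>\ve\big]\le3E[|L_T|]/\ve$ for martingales $L$; see \cite{Bur}.

The first step says that in the limit the selves can hedge exactly the risk spanned by $M$.

\begin{prop}\label{prop:proj}
Under (NA), $\Pi^nF\to\Pi F$ in $L^2$ for every $F\in L^2$.
\end{prop}
\begin{proof}
Let $\psi$ be bounded, continuous and adapted. The variable $\sum_i\psi_{\tau_i}^\top(\Delta_iS-E_i[\Delta_iS])$ lies in the range of $\Pi^n$. It tends to $\psi\sint M_T$ in $L^2$, since $E[\sum_i|\Delta_iA|^2]\to0$. Such $\psi$ are dense in $L^2(M)$, so the claim holds on the range of $\Pi$.

The space $\mathcal O=\{F\in L^2:\Pi^nF\to0\}$ contains the constants. By the first paragraph and the symmetry of $\Pi^n$, it is orthogonal to the range of $\Pi$. It thus suffices to show that $F\perp\mathcal O$ and $\Pi F=0$ imply $F=0$. Put $y_t=E[F|\F_t]$. Then $y_0=0$ and $[y,S]=0$.

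Let $\mathcal Z$ be the set of square-integrable martingales $Z$ such that $Z_T$ is orthogonal to all $\vt\sint S_T$ with $\vt\in\Theta$. Take $Z\in\mathcal Z$ and a stopping time $\sigma$ such that $Z/\tZ$ is bounded on $\llbracket0,\sigma\llbracket$. In
\[
F^n=\sum_i\one_{\{\tau_i<\sigma\}}\Big(\Delta_iZ-\frac{Z_{\tau_i}}{\tZ_{\tau_i}}\Delta_i\tZ\Big)=\sum_i\one_{\{\tau_i<\sigma\}}\big(Z_{\tau_{i+1}}-Z_{\tau_i}\widetilde D_i\big)
\]
the $i$th summand has conditional mean zero and is orthogonal to $\cG_i$. So $\Pi^nF^n=0$. By dominated convergence for stochastic integrals, $F^n$ tends in $L^2$ to $Z_\sigma-Z_0-Z_-\sint X_\sigma$. This limit therefore lies in $\mathcal O$, and
\[
E\big[\la y,Z\ra_\sigma-Z_-\sint\la y,X\ra_\sigma\big]=0.
\]
Varying $\sigma$ shows that the process in brackets is a predictable local martingale of finite variation, so it vanishes. With $y'=y-\la y,X\ra$, integration by parts now shows that $y'Z$ is a local martingale for every $Z\in\mathcal Z$.

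The process $\la y,X\ra$ is predictable, so its variation is bounded up to each time $\varrho$ of a localising sequence. Then $\sup_{t\le\varrho}|y'_t|\in L^2$, and $(y')^\varrho Z$ is a martingale for all $Z\in\mathcal Z$. In particular $(y')^\varrho$ is a $\widetilde Q$-martingale, and $y'_\varrho$ is orthogonal to every $Z_T$. Hence $y'_\varrho$ is the limit of some $\vt^k\sint S_T$ in $L^2(P)$, and so in $L^1(\widetilde Q)$. Since $[y',S]=0$, the weak-type inequality under $\widetilde Q$ gives
\[
[y']_\varrho\le[(y')^\varrho-\vt^k\sint S]_T\longrightarrow0\qquad\text{in probability}.
\]
Thus $y'=0$. So $y$ is a predictable martingale of finite variation, and $F=0$.
\end{proof}

\begin{cor}\label{cor:cons}
Under (NA),
\[
\max_k\Big(|J^n_k-\lambda\sint M_{\tau_k}|+|K^n_k-K_{\tau_k}|+|Z^n_k-\hZ_{\tau_k}|\Big)\longrightarrow0\qquad\text{in probability}.
\]
\end{cor}
\begin{proof}
Let $\sigma=\inf\{t:\tZ_t\le1/m\}\wedge T$ and $\bar M=\lambda\sint M^\sigma$. The sums $\sum_i\one_{\{\tau_i<\sigma\}}(\widetilde D_i-1)$ tend to $X_\sigma$ in $L^2$, and $\Pi X_\sigma=-\bar M_T$. Lemma \ref{lem:D} and Proposition \ref{prop:proj} give $\sum_i\one_{\{\tau_i<\sigma\}}(1-D_i)\to\bar M_T$ in $L^2$. By orthogonality of martingale differences,
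\[
E\Big[\sum_i\big(\one_{\{\tau_i<\sigma\}}(1-D_i)-\Delta_i\bar M\big)^2\Big]\longrightarrow0.
\]
By the inequalities of Doob and Cauchy--Schwarz, on $\{\sigma=T\}$ we may therefore replace $1-D_i$ by $\Delta_i\bar M$ in the partial sums of $1-D_i$, of $(1-D_i)^2$ and of $E_i[(1-D_i)^2]$. The errors tend to zero uniformly in probability. As $\bar M$ is a continuous square-integrable martingale, the three new sums converge uniformly in probability to $\bar M$, $K^\sigma$ and $K^\sigma$. Likewise $\max_i|1-D_i|\to0$ in probability on $\{\sigma=T\}$. The expansion $\log D=-(1-D)-\frac12(1-D)^2+O(|1-D|^3)$ gives the claim for $Z^n$. Finally, $P[\sigma=T]\to1$ as $m\to\infty$.
\end{proof}

No bound on $K$ was needed so far. Stability is what carries this convergence over to the equilibria.

\begin{prop}\label{prop:conv}
Assume (R) and suppose that the games along $(\tau^n)$ are stable. Then $\HH<\infty$, the strategy $\hvt$ is LMVE, and $Y(\hvt)=\hY$ is bounded. The equilibria $\vt^n$ converge to $\hvt$ in $\Theta$.
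\end{prop}
\begin{proof}
\emph{Step 1: the expected future gains.} Write $Y^n=Y(\vt^n)$. By stability and Corollary \ref{cor:cons}, $Z^n_N\to\hZ_T$ and $Z^n_NK^n_N\to\hZ_TK_T$ in $L^1$. So $\hZ$ is a martingale and $\HH<\infty$. By \eqref{eq:Yrep},
\[
Z^n_k(Y^n_{\tau_k}+K^n_k)=E_k[Z^n_NK^n_N],\qquad\text{while}\qquad\hZ_{\tau_k}(\hY_{\tau_k}+K_{\tau_k})=E_k[\hZ_TK_T].
\]
Let $e_k=Y^n_{\tau_k}-\hY_{\tau_k}$ and $e^*=\max_k|e_k|$. Doob's inequality, Corollary \ref{cor:cons} and $\inf_t\hZ_t>0$ show that $e^*\to0$ in probability. As $\hY$ is right-continuous, it inherits the bound of the $Y^n_{\tau_k}$. Thus $e^*$ is bounded and tends to zero in every $L^p$ with $p<\infty$.

\emph{Step 2: the limit is LMVE.} By \eqref{eq:energy} and Corollary \ref{cor:cons}, $K^n_N\to K_T$ in $L^2$. In particular $\lambda\in L^2(M)$. Since $[\widehat L,\hZ]=0$, the process $\widehat L$ is also a local $P$-martingale, and \eqref{eq:GKW} reads
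\begin{equation}\label{eq:Yhat}
\hY=\hY_0+\hxi\sint M+\widehat L-\hvt\sint A .
\end{equation}
It\^o's formula for the bounded process $\hY^2$ gives, along a localising sequence,
\[
E\big[\la\hxi\sint M\ra_\sigma+[\widehat L]_\sigma\big]\le C+CE\big[K_T+K_T^{1/2}\la\hxi\sint M\ra_\sigma^{1/2}\big].
\]
So $\hxi\sint M$ and $\widehat L$ are square-integrable martingales. Hence
\begin{equation}\label{eq:gainhat}
\hvt\sint S=\hY_0-\hY+\lambda\sint M+\widehat L
\end{equation}
has a square-integrable supremum. Applying \eqref{eq:norms} to stopped versions of $\hvt$ shows that $\hvt\in\Theta$. Now \eqref{eq:gainhat} gives \eqref{eq:LMVE} and $Y(\hvt)=\hY$.

\emph{Step 3: the martingale parts.} Let $G^n=\sum_i(Y^n_{\tau_{i+1}}-E_i[Y^n_{\tau_{i+1}}])$, and define $\widehat G^n$ in the same way from $\hY$. By \eqref{eq:FV} and \eqref{eq:Yhat}, $\widehat G^n\to\hxi\sint M_T+\widehat L_T$ in $L^2$. Put $a_n=\|G^n-\widehat G^n\|_{L^2}$. Then
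\[
a_n^2=E[e_N^2]-e_0^2+E\Big[\sum_i\big(e_i^2-E_i[e_{i+1}]^2\big)\Big]\le E[e_N^2]+2E\Big[\sum_i|e_i|\,\big|e_i-E_i[e_{i+1}]\big|\Big].
\]
By \eqref{eq:rec} and \eqref{eq:Yhat},
\[
\big|e_i-E_i[e_{i+1}]\big|\le\chi_i+\chi_i^{1/2}\Var_i[Y^n_{\tau_{i+1}}]^{1/2}+E_i\Big[\int_{\tau_i}^{\tau_{i+1}}|\hvt^\top dA|\Big].
\]
Consequently
\[
a_n^2\le E[e_N^2]+2E\Big[e^*\Big(K^n_N+\int_0^T|\hvt^\top dA|\Big)\Big]+2E\big[(e^*)^2K^n_N\big]^{1/2}\big(a_n+\|\widehat G^n\|_{L^2}\big).
\]
The right-hand side is $o(1)(1+a_n)$, so $a_n\to0$.

\emph{Step 4: the strategies.} Summing \eqref{eq:dR} gives $\vt^n\sint S_T=Y^n_0+J^n_N+(I-\Pi^n)G^n$. We know that $J^n_N\to\lambda\sint M_T$ in probability. The convergence holds in $L^2$, because $E[(J^n_N)^2]=E[K^n_N]\to E[K_T]$. By Step 3 and Proposition \ref{prop:proj}, $(I-\Pi^n)G^n\to\widehat L_T$ in $L^2$. In view of \eqref{eq:gainhat}, $\vt^n\sint S_T\to\hvt\sint S_T$ in $L^2$, and \eqref{eq:norms} finishes the proof.
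\end{proof}

We can now state the two general results.

\begin{thm}[Selection]\label{thm:selection}
Let $S$ be continuous and satisfy (R). Then every commitment game has a unique equilibrium. Along every sequence of partitions tending to the identity, these equilibria converge in $\Theta$ to the minimal strategy $\hvt$. This is the only LMVE strategy with bounded expected future gains, although there may be infinitely many other LMVE strategies.
\end{thm}
\begin{proof}
Combine Lemma \ref{lem:exist}, Propositions \ref{prop:stable}, \ref{prop:conv} and \ref{prop:min}, and Example \ref{ex:multi}.
\end{proof}

\begin{thm}[Entropy criterion]\label{thm:entropy}
Let $S$ be continuous and satisfy (NA).
\begin{itemize}
\item[1)] Let $\vt^n$ be equilibria of the commitment games along any sequence of partitions tending to the identity. Then
\[
\liminf_{n\to\infty}E[\vt^n\sint S_T]\ge2\HH.
\]
If $\HH=\infty$, then moreover $U_0(\vt^n)\to-\infty$.
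\item[2)] There is a sequence of partitions tending to the identity along which each of the two games has a unique equilibrium $\vt^n$, and $E[\vt^n\sint S_T]\to2\HH$. If $\HH<\infty$, then also $\la(\vt^n-\hvt)\sint M\ra_T\to0$ in probability.
\end{itemize}
In particular, there are commitment equilibria with bounded expected gains along some sequence of partitions tending to the identity if and only if the minimal martingale measure exists and has finite relative entropy.
\end{thm}
\begin{proof}
1) Since $D_i\ge0$, iterating \eqref{eq:rec} shows that all $Y_{\tau_i}(\vt^n)$ are nonnegative and that
\[
E[\vt^n\sint S_T]=E\Big[\sum_iZ^n_i\chi_i\Big].
\]
By Corollary \ref{cor:cons} and the continuity of $\hZ$, the nonnegative sum on the right tends to $\int_0^T\hZ\,dK$ in probability. Fatou's lemma and Lemma \ref{lem:H} give the inequality. If the expected gains tend to infinity, then \eqref{eq:HJ} gives $U_0(\vt^n)\to-\infty$.

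2) Fix $m\in\mathbb N$. The market $S^{\sigma_m}$ has tradeoff at most $m$. Let $\hvt^m=\lambda\one_{\llbracket0,\sigma_m\rrbracket}-\hxi^m$ be its minimal strategy. Let $\tau^{m,l}$ be the partition obtained by ordering the times $jT/l$ for $0\le j\le l$ and $\sigma_{j/32}$ for $1\le j\le32m$. Apply Lemma \ref{lem:bounded} and Proposition \ref{prop:conv} to $S^{\sigma_m}$. They give $l(m)\ge m$ such that, in both games, the unique equilibrium $\vt^m$ along $\tau^{m,l(m)}$ satisfies $\|\vt^m-\hvt^m\|_\Theta\le1/m$. Here we set all strategies to zero after $\sigma_m$.

For any partition $\tau$, the game for $S^{\sigma_m}$ along $\tau$ has the same equilibria as the game for $S$ along $\tau\wedge\sigma_m$. Indeed, self $i$ cannot trade on $\{\tau_i\ge\sigma_m\}$, and $\F_{\tau_i}$ agrees with $\F_{\tau_i\wedge\sigma_m}$ on the complement. The partitions $\tau^{m,l(m)}\wedge\sigma_m$ tend to the identity. By Lemma \ref{lem:H},
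\[
E[\hvt^m\sint S_T]=E[\hZ_{\sigma_m}K_{\sigma_m}]\longrightarrow2\HH .
\]
If $\HH<\infty$, then $K_{\sigma_m}\to K_T$ in $L^1(\hP)$. The weak-type inequality under $\hP$ gives $\la(\hxi^m-\hxi)\sint M\ra_T\to0$ in probability, which proves the last claim.
\end{proof}

\begin{remark}
\begin{itemize}
\item[1)] The proof of part 1) uses commitment only through $D_i\ge0$. So it also covers discrete trading along partitions whose discrete minimal martingale measure is nonnegative. For general partitions we claim neither this lower bound nor Theorem \ref{thm:selection} for discrete trading.
\item[2)] If $\HH<\infty$ but (R) fails, Theorem \ref{thm:entropy} asserts convergence only along the partitions constructed in its proof.
\item[3)] In both games, the LMVE condition is necessary for a limit. Suppose that $\vt^n\to\vt$ in $\Theta$. Then $J^n_N=\Pi^n(\vt^n\sint S_T)\to\Pi(\vt\sint S_T)$ in $L^2$, and $E[K^n_N]=E[(J^n_N)^2]$ is bounded. Corollary \ref{cor:cons} and Fatou's lemma give \eqref{eq:LMVE}. The next section shows that the condition is far from sufficient.
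\end{itemize}
\end{remark}

\section{Discrete trading in the Heston model}\label{sec:heston}
We no longer assume (NA). Let the filtration be generated by independent Brownian motions $W$ and $W'$, put $B=\rho W+\sqrt{1-\rho^2}\,W'$, and let
\[
dS_t=\mu\,dt+\sqrt{v_t}\,dW_t,\qquad dv_t=(a-\kappa v_t)\,dt+\eta\sqrt{v_t}\,dB_t .
\]
Here $v_0,a,\eta>0$, $\kappa\ge0$, $|\rho|\le1$ and $\mu\ne0$. The process $S$ is the cumulative excess return in the model of \cite{Heston}, and $\vt$ is the amount of money in the stock. We have $\lambda=\mu/v$ and $K=\mu^2\int dt/v$. Define
\[
\nu=\frac{2a}{\eta^2}-1,\qquad\theta=\frac{2\rho\mu}{\eta},\qquad\hnu=\nu-\theta .
\]
We assume the strict Feller condition $\nu>0$. The number $\hnu$ plays the role of $\nu$ after the change of drift given by $\hZ$. Let $\vt^n$ be the equilibrium of the \emph{discrete trading game} on the uniform grid with step $h=T/n$. We will see that it exists and is unique.

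\begin{thm}\label{thm:heston}
Let $\nu>0$.
\begin{itemize}
\item[1)] We have $\HH<\infty$ if and only if $\hnu>0$. If $\rho^2<1/2$, then (NA) holds, whatever the value of $\hnu$.
\item[2)] If $\hnu>-1$ and $\hnu\ne0$, there is a Markovian LMVE strategy. If also $\hnu<\nu/2$, there is an infinite-dimensional affine space of them.
\item[3)] If $\hnu>0$ and $\rho\mu>-\eta$, then $\hvt$ is LMVE, $\vt^n\to\hvt$ in $L^2(M)$, and $E[\vt^n\sint S_T]\to2\HH$.
\item[4)] If $\hnu\le0$, then $|\vt^n_t|\to\infty$ a.s.\ for every $t\in(0,T)$. Let $\Lambda_n=n^{-\hnu}$ for $\hnu<0$ and $\Lambda_n=\log n$ for $\hnu=0$. Then $\liminf_nE[\vt^n\sint S_T]/\Lambda_n>0$. If $-1<\hnu\le0$, then also $\limsup_nE[\vt^n\sint S_T]/\Lambda_n<\infty$.
\end{itemize}
\end{thm}

In the open region where $\rho^2<1/2$ and $-1<\hnu<0<\nu$, the market thus satisfies (NA) and has infinitely many LMVE strategies. Yet the discrete-time equilibria diverge, and $U_0(\vt^n)\to-\infty$ by \eqref{eq:HJ}. An example is $a=0.05$, $\eta=0.3$, $\mu=0.06$ and $\rho=0.5$. Note that blow-up requires $\rho\mu>0$.

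We begin with the Laplace transform of the variance. From here on, $C$ and $c$ denote positive constants that may change from line to line and do not depend on $n$. For $z\ge0$ and $\alpha\in\R$, put
\[
\beta_t=\frac{\eta^2}2\int_0^te^{-\kappa s}ds,\qquad\psi_t(z)=\frac{ze^{-\kappa t}}{1+z\beta_t},\qquad\Phi^\alpha_t(z,v)=(1+z\beta_t)^{-\alpha-1}e^{-\psi_t(z)v},
\]
and let $\cL^\alpha=\frac{\eta^2}2v\,\partial_v^2+\big(\frac{\eta^2}2(\alpha+1)-\kappa v\big)\partial_v$. Direct computation gives $\partial_t\Phi^\alpha=\cL^\alpha\Phi^\alpha$, $\psi_s\circ\psi_t=\psi_{s+t}$, and
\begin{equation}\label{eq:flow}
\frac{\eta^2}2\int_0^t\psi_s(z)\,ds=\log(1+z\beta_t),\qquad\Phi^\alpha_{s+t}(z,v)=(1+z\beta_s)^{-\alpha-1}\Phi^\alpha_t(\psi_s(z),v).
\end{equation}
For $\alpha>-1$, $\Phi^\alpha_t(\cdot,v)$ is the Laplace transform at time $t$ of the square-root process with generator $\cL^\alpha$ started at $v$. Under $P$ the index is $\alpha=\nu$, and we write $E_v$ for the expectation with $v_0=v$. Applying $e^{-y}\le C(1+y)^{-\alpha-1}$ with $y=\psi_t(z)v$ gives
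\begin{equation}\label{eq:Phi}
\Phi^\alpha_t(z,v)\le C\big(1+z(v+t)\big)^{-\alpha-1}\qquad(t\le T),
\end{equation}
uniformly for $\alpha$ in bounded subsets of $[-1,\infty)$. Integration against $z^{r-1}dz$ yields
\begin{equation}\label{eq:neg}
E_v[v_t^{-r}]\le C(v+t)^{-r}\qquad(0<r<\nu+1,\ t\le T).
\end{equation}

\begin{lemma}\label{lem:verif}
Let $u$ be continuous on $[0,T]\times(0,\infty)$ and $C^{1,2}$ for $t>0$. Suppose that
\[
\partial_tu=\cL^{\hnu}u+\mu^2/v,\qquad u(0,\cdot)=0,\qquad|\partial_vu|\le C(1+v^{-1-r})
\]
for some $r\in(0,\nu/2)$. Then $\vt_t=\mu/v_t-\rho\eta\,\partial_vu(T-t,v_t)$ is LMVE.
\end{lemma}
\begin{proof}
By \eqref{eq:neg}, $E[\int_0^Tv_t^{-1-2r}dt]<\infty$. By \eqref{eq:neg} and the Markov property,
\[
E\Big[\Big(\int_0^Tv_t^{-1-r}dt\Big)^2\Big]\le CE\Big[\int_0^Tv_s^{-1-r}\int_0^T(v_s+t)^{-1-r}dt\,ds\Big]\le CE\Big[\int_0^Tv_s^{-1-2r}ds\Big].
\]
So $\lambda$, $\vt$ and $\partial_vu(T-t,v_t)$ lie in $\Theta$. Since $\cL^\nu-\cL^{\hnu}=\rho\eta\mu\,\partial_v$, It\^o's formula gives $du(T-t,v_t)=-\mu\vt_t\,dt+\eta\,\partial_vu\sqrt{v_t}\,dB_t$. Therefore
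\[
\vt\sint S_T=u(T,v_0)+\vt\sint M_T+\int_0^T\eta\,\partial_vu\sqrt{v}\,dB.
\]
The projection of this variable under $\Pi$ has integrand $\vt+\rho\eta\,\partial_vu=\lambda$, which is \eqref{eq:LMVE}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heston}, parts 1) and 2)]
1) Under the density $\hZ_{\sigma_m}$, the process $v$ has generator $\cL^{\hnu}$ up to time $\sigma_m$. For $\hnu\ge0$, Lemma \ref{lem:H} and uniqueness in law therefore give
\[
2\HH=\mu^2\int_0^T\!\!\int_0^\infty\Phi^{\hnu}_t(z,v_0)\,dz\,dt,
\]
which is finite exactly when $\hnu>0$. For $\hnu<0$ a process with this generator reaches zero before $T$ with positive probability. So $\hZ$ cannot be the density of an equivalent measure, and $\HH=\infty$.

Now let $\rho^2<1/2$. For $m>0$ put
\[
\tZ=\E\Big(\int v^{-1/2}(-\mu\,dW+m\,dW')\Big),\qquad\alpha=\nu+\frac4\eta\big(m\sqrt{1-\rho^2}-\rho\mu\big).
\]
For large $m$ we have $\alpha>0$ and $\eta^2\alpha^2/8>\mu^2+m^2$. With $f(v)=1+v^{-\alpha/2}$, the drift of $\tZ^2f(v)$ is $\tZ^2$ times
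\[
\cL^\alpha f+\frac{\mu^2+m^2}vf=\frac{\mu^2+m^2}v-\Big(\frac{\eta^2\alpha^2}8-\mu^2-m^2\Big)v^{-\alpha/2-1}+\frac{\alpha\kappa}2v^{-\alpha/2}.
\]
This function is bounded above, so $e^{-Ct}\tZ_t^2f(v_t)$ is a supermartingale. Hence $E[\tZ_\sigma^2]$ is bounded over all stopping times $\sigma$. Thus $\tZ$ is a square-integrable martingale, and (NA) holds.

2) For $\hnu>-1$ and $\hnu\ne0$, define
\begin{equation}\label{eq:u}
u(t,v)=\frac{2\mu^2}{\eta^2\hnu}\Big(\kappa t+\int_0^\infty\big(e^{-zv}-\Phi^{\hnu}_t(z,v)\big)\frac{dz}z\Big).
\end{equation}
By \eqref{eq:Phi}, the integral is continuous, vanishes at $t=0$, and may be differentiated under the integral sign for $t>0$. The equation in Lemma \ref{lem:verif} follows from $\partial_t\Phi^{\hnu}=\cL^{\hnu}\Phi^{\hnu}$ and
\[
\int_0^\infty\cL^{\hnu}e^{-zv}\,\frac{dz}z=\kappa-\frac{\eta^2\hnu}{2v}.
\]
Since $\psi_t(z)\Phi_t^{\hnu}/z\le\Phi_t^{\hnu+1}$, estimate \eqref{eq:Phi} also gives $|\partial_vu|\le C/v$. So Lemma \ref{lem:verif} provides an LMVE strategy.

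The function $\lim_{z\to\infty}z^{\hnu+1}\Phi^{\hnu}_s(z,v)=\beta_s^{-\hnu-1}\exp(-ve^{-\kappa s}/\beta_s)$ solves the homogeneous equation. For $v>0$ it extends smoothly by zero to $s\le0$. Hence
\[
u^0(t,v)=\int_0^{t\vee0}\beta_s^{-\hnu-1}\exp(-ve^{-\kappa s}/\beta_s)\,ds
\]
satisfies $\partial_tu^0=\cL^{\hnu}u^0$. Moreover $|\partial_vu^0|\le C\int_0^Ts^{-\hnu-2}e^{-cv/s}ds\le Cv^{-\hnu-1}$. If $\hnu<\nu/2$, Lemma \ref{lem:verif} therefore applies to $u$ plus any linear combination of the functions $u^0(t-t_0,v)$ with $t_0\in[0,T)$. In this case $\rho\ne0$, and $\partial_vu^0(t-t_0,v)\ne0$ exactly for $t>t_0$. So the corresponding changes of strategy are linearly independent.
\end{proof}

For $\hnu>0$, Frullani's formula shows that the integral in \eqref{eq:u} equals $\widehat E_v[\log(v_t/v)]$. It\^o's formula for $\log v$ then gives
\begin{equation}\label{eq:umin}
u(t,v)=\widehat E_v[K_t]=\mu^2\int_0^t\!\!\int_0^\infty\Phi^{\hnu}_s(z,v)\,dz\,ds .
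\end{equation}
So in this case the LMVE strategy obtained from \eqref{eq:u} is the minimal strategy $\hvt$.

We turn to the discrete trading game. Over one step, $S$ has mean increment $\mu h$ and variance
\[
V(v)=b_0+b_1v,\qquad b_0=(\nu+1)\int_0^h\beta_s\,ds,\qquad b_1=\int_0^he^{-\kappa s}ds .
\]
Note that $b_1/h\to1$ and $ch\le b_0/b_1\le Ch$. Define
\[
P_hf(v)=E_v[f(v_h)],\qquad\cC f(v)=\frac{\Cov_v[S_h-S_0,f(v_h)]}{V(v)},\qquad\cT=P_h-\mu h\,\cC .
\]
Each self maximises a strictly concave quadratic function of her position; see also \cite[Lemma 3.2]{C}. By induction, the equilibrium is unique and is given by $Y_{kh}(\vt^n)=y_{n-k}(v_{kh})$ and
\begin{equation}\label{eq:scheme}
\vt^n_t=\Big(\frac{\mu h}V-\cC y_{n-k-1}\Big)(v_{kh})\quad\text{on }(kh,(k+1)h],\qquad y_0=0,\quad y_{j+1}=\frac{\mu^2h^2}V+\cT y_j .
\end{equation}
For fixed $n$ all these functions are bounded, so $\vt^n\in\Theta$. With $e_z(v)=e^{-zv}$ we can write
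\begin{equation}\label{eq:y}
y_j=\frac{\mu^2h^2}{b_1}\sum_{k<j}\int_0^\infty e^{-zb_0/b_1}\,\cT^ke_z\,dz .
\end{equation}
The kernel of $\cT$ is signed in general, so the proof of Theorem \ref{thm:entropy} does not apply. The next lemma shows that for $\theta\ge0$ the operator $\cT$ nevertheless preserves Laplace transforms of positive measures.

\begin{lemma}\label{lem:laplace}
Fix $z\ge0$, and let $\psi=\psi_h(z)$ and $p=\frac{\eta^2}2h\psi$. There are numbers $r_0$ and $r_1=r_1(z)$ with
\begin{equation}\label{eq:r}
\max\big(\tfrac12,1-Cp\big)\le r_1\le\frac h{b_1}\Big(1-\frac p2\Big)\le r_0\le e^{\kappa h}
\end{equation}
such that
\begin{equation}\label{eq:C}
\cC e_z(v)=-\rho\eta\,\psi\,\Phi^\nu_h(z,v)\Big(r_1+(r_0-r_1)\frac{b_0}{b_0+b_1v}\Big).
\end{equation}
Consequently, if $\varpi$ denotes the exponential law with mean $b_1/b_0$, then
\begin{equation}\label{eq:T}
\cT e_z=(1+z\beta_h)^{-\nu-1}\Big(w(z)\,e_\psi+w'(z)\int e_{\psi+y}\,\varpi(dy)\Big),
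\end{equation}
where the weights are $w(z):=1+\theta pr_1$ and $w'(z):=\theta p(r_0-r_1)$.
\end{lemma}
\begin{proof}
Put $z_s=\psi_{h-s}(z)$. The martingale $\Phi^\nu_{h-s}(z,v_s)$ ends in $e_z(v_h)$, so
\[
\Cov_v[S_h-S_0,e_z(v_h)]=-\rho\eta\int_0^hz_sE_v\big[v_s\Phi^\nu_{h-s}(z,v_s)\big]ds .
\]
Differentiating $\Phi^\nu_s(\cdot,v)$ at $z_s$ and using \eqref{eq:flow} gives
\[
E_v\big[v_s\Phi^\nu_{h-s}(z,v_s)\big]=\Phi^\nu_h(z,v)\Big(\frac{(\nu+1)\beta_s}{1+z_s\beta_s}+\frac{e^{-\kappa s}v}{(1+z_s\beta_s)^2}\Big).
\]
Since $\psi_s(z_s)=\psi$, we have $z_s/(1+z_s\beta_s)=e^{\kappa s}\psi$ and $1/(1+z_s\beta_s)=1-e^{\kappa s}\beta_s\psi$. The covariance therefore equals $-\rho\eta\,\psi\,\Phi^\nu_h(z,v)(r_0b_0+r_1b_1v)$, where
\[
r_0=\frac{\int_0^he^{\kappa s}\beta_s\,ds}{\int_0^h\beta_s\,ds},\qquad r_1=\frac1{b_1}\int_0^h\big(1-e^{\kappa s}\beta_s\psi\big)ds .
\]
This proves \eqref{eq:C}. Formula \eqref{eq:T} follows, because $\rho\eta\mu h\psi=\theta p$ and $b_0/(b_0+b_1v)=\int e_y(v)\,\varpi(dy)$.

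Both $r_0$ and $h/b_1$ are weighted means of the nondecreasing function $e^{\kappa s}$ on $[0,h]$. The first has the increasing weight $\beta_s$ and the second the nonincreasing weight $e^{-\kappa s}$. Hence $1\le h/b_1\le r_0\le e^{\kappa h}$. Next, let $q=e^{\kappa h}\beta_h\psi=z\beta_h/(1+z\beta_h)$. Then
\begin{equation}\label{eq:pq}
p\le q\le\min\big(1,\ e^{\kappa h}p,\ \log(1+z\beta_h)\big).
\end{equation}
The function $e^{\kappa s}\beta_s$ is convex, vanishes at zero and is at least $\eta^2s/2$. So $hp/2\le\psi\int_0^he^{\kappa s}\beta_s\,ds\le hq/2$, and \eqref{eq:r} follows.
\end{proof}

Iterating \eqref{eq:T} gives, with $w_j=w(\psi_{(j-1)h}(z))$ and $w_j'=w'(\psi_{(j-1)h}(z))$,
\begin{equation}\label{eq:expand}
\cT^ke_z=\Big(\prod_{j\le k}w_j\Big)\Phi^\nu_{kh}(z,\cdot)+\sum_{j\le k}\Big(\prod_{l<j}w_l\Big)\frac{w'_j}{(1+z\beta_{jh})^{\nu+1}}\int\cT^{k-j}e_{\psi_{jh}(z)+y}\,\varpi(dy).
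\end{equation}
If $f=\int e_z\,m(dz)$ for a finite signed measure $m$, we write $f^\sharp=\int e_z\,|m|(dz)$. Let $m_j$ be the measure that represents $y_j$.

\begin{lemma}\label{lem:upper}
Let $\theta>-2$ and $\hnu>-1$, and put $\nu_h=\nu-\theta^+-|\theta|(e^{\kappa h}-1)$. For small $h$,
\[
(\cT^ke_z)^\sharp\le\Phi^{\nu_h}_{kh}(z,\cdot)\le1\qquad\text{for all }k\text{ and }z.
\]
\end{lemma}
\begin{proof}
For $\theta\ge0$ we have $|w|+|w'|=1+\theta pr_0$. For $-2<\theta<0$, \eqref{eq:r} gives $pr_1\le h/(2b_1)$. So $w\ge0$ for small $h$, and $|w|+|w'|=1+|\theta|p(r_0-2r_1)$. In both cases \eqref{eq:r} and \eqref{eq:pq} give
\[
|w|+|w'|\le1+(\nu-\nu_h)p\le(1+z\beta_h)^{\nu-\nu_h}.
\]
For small $h$ we have $\nu_h>-1$, so $\Phi^{\nu_h}_t(z,v)$ is decreasing in $z$ and at most $1$. Suppose that the claim holds for $k$. Applying $\cT^k$ to \eqref{eq:T} and using \eqref{eq:flow}, we get
\[
(\cT^{k+1}e_z)^\sharp\le(1+z\beta_h)^{-\nu_h-1}\Phi^{\nu_h}_{kh}(\psi_h(z),\cdot)=\Phi^{\nu_h}_{(k+1)h}(z,\cdot).\qedhere
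\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heston}, parts 3) and 4)]
3) Here $\theta>-2$ and $\nu_h\to\min(\nu,\hnu)>0$. For fixed $z$, \eqref{eq:r} gives $w_j=1+\theta\frac{\eta^2}2h\psi_{jh}(z)+O(h^2)$ and $w_j'=O(h^2)$. By Lemma \ref{lem:upper}, the sum in \eqref{eq:expand} is $O(h)$. By \eqref{eq:flow}, the first product tends to $(1+z\beta_s)^\theta$ as $kh\to s$. So $\cT^ke_z\to\Phi^{\hnu}_s(z,\cdot)$. Lemma \ref{lem:upper} and \eqref{eq:Phi} allow dominated convergence in \eqref{eq:y}. Thus
\[
y_j(v)\longrightarrow u(t,v)\qquad\text{as }h\to0\text{ and }jh\to t,
\]
with $u$ from \eqref{eq:umin}. In particular $E[\vt^n\sint S_T]=y_n(v_0)\to2\HH$.

Fix $\ve\in(0,1)$ with $5\ve<\nu$. The same bounds give $y_j^\sharp(v)\le Ch\sum_{k=1}^n(v+kh)^{-1}\le Cv^{-\ve}$. Since $\psi_h(z)\le C/h$, we have $\psi_h(z)^le^{-\psi_h(z)v/2}\le C(v+h)^{-l}$ for $l=1,2$. With \eqref{eq:neg} this yields
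\begin{equation}\label{eq:deriv}
\int\psi_h(z)^l\,\Phi^\nu_h(z,v)\,|m_j|(dz)\le C(v+h)^{-l}\,P_hy_j^\sharp(v/2)\le C(v+h)^{-l-\ve}.
\end{equation}
So the first two derivatives of $P_hy_j$ are bounded on compact subsets of $(0,\infty)$, uniformly in $j$ and $n$. The last factor in \eqref{eq:C} differs from $1$ by at most $Ch(1+\psi)$. Hence, locally uniformly,
\[
\cC y_j=\rho\eta\,\partial_vP_hy_j+O(h)\qquad\text{and}\qquad P_hy_j=y_{j+1}+O(h).
\]
By the Arzel\`a--Ascoli theorem, $\cC y_j\to\rho\eta\,\partial_vu(t,\cdot)$ locally uniformly as $jh\to t$. Now \eqref{eq:scheme} gives $\vt^n_t\to\hvt_t$ a.s.\ for each $t\in(0,T)$.

It remains to check uniform integrability. For $t\in(kh,(k+1)h]$, \eqref{eq:C} and \eqref{eq:deriv} give $|\vt^n_t|\le C(1+v_{kh}^{-\ve})/(v_{kh}+h)$. Also $E_v[v_s^2]\le C(v+h)^2$ for $s\le h$. Therefore
\[
E\big[\big((\vt^n_t)^2v_t\big)^{1+\ve}\big]\le CE\big[1+v_{kh}^{-1-5\ve}\big]\le C
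\]
by \eqref{eq:neg}. So $\vt^n\to\hvt$ in $L^2(M)$.

4) Here $\theta\ge\nu>0$, so all coefficients in \eqref{eq:expand} are nonnegative. Thus $m_j\ge0$, and we obtain a lower bound for $m_j$ by keeping only the first term of \eqref{eq:expand}. Let $z\le1/h$ and $p_j=\frac{\eta^2}2h\psi_{jh}(z)$. Then $p_j\le C/j$, and \eqref{eq:r} gives $\log w_j\ge\theta p_j-Cp_j^2$. Since $\psi_s(z)$ decreases in $s$, \eqref{eq:flow} gives
\[
\sum_{j\le k}p_j\ge\log(1+z\beta_{kh})-\log(1+z\beta_h)\ge\log(1+z\beta_{kh})-C.
\]
Hence $\prod_{j\le k}w_j\ge c(1+z\beta_{kh})^\theta$. In other words, the measure representing $\cT^ke_z$ has an atom at $\psi_{kh}(z)$ of mass at least $c(1+z\beta_{kh})^{-\hnu-1}$.

Fix $s\in(0,T]$ and let $jh\ge s$. In \eqref{eq:y}, keep only the terms with $s/3\le kh\le2s/3$ and $1\le z\le1/h$. Their atoms lie in the compact interval $I=[\psi_T(1),1/\beta_{s/3}]\subset(0,\infty)$. For large $n$ we get
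\[
m_j(I)\ge c\int_1^{1/h}z^{-\hnu-1}dz\ge c\Lambda_n,
\]
with $c$ depending on $s$. Taking $s=T$ gives $E[\vt^n\sint S_T]=y_n(v_0)\ge c\Lambda_n$. By \eqref{eq:r} and \eqref{eq:C}, we also have $|\cC y_j|\ge c\Lambda_n$ locally uniformly in $v$. Since $\mu h/V$ is locally bounded, \eqref{eq:scheme} with $s=(T-t)/2$ gives $|\vt^n_t|\to\infty$ a.s.

Finally, let $-1<\hnu\le0$. Then $\nu_h=\hnu-O(h)$, and \eqref{eq:y}, Lemma \ref{lem:upper} and \eqref{eq:Phi} give
\[
y_n(v_0)\le C\int_0^\infty e^{-chz}(1+z)^{-\nu_h-1}dz\le C\int_0^\infty e^{-chz/2}(1+z)^{-\hnu-1}dz\le C\Lambda_n .\qedhere
\]
\end{proof}

\end{document}
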